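# THE GAIN FROM BUNDLING: SHARP BOUNDS IN SUBMODULAR AND SUPERMODULAR SETTINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A customer facing $n$ products picks a basket $S$ with probability proportional to $\exp(V(S)-\text{price}(S))$, where the valuation $V$ is quadratic. We ask by what factor a menu of bundles of size at most $k$ can raise revenue over the *best* prices for individual products. For additive $V$ the worst case is $e$. We determine the worst case, including its leading constant, for both signs of interaction:

**Submodular.** The largest gain is $(1+o(1))\min\{\ln k,\ln\ln n\}$. The doubly logarithmic guarantee is attained within a one-parameter family of item prices built from the values of single products.

**Supermodular.** The largest gain is $(1+o(1))\ln k$, as large as for arbitrary valuations. It remains of order $\ln k$ when each product interacts with at most three others, a restriction under which the submodular gain is bounded.

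## 1 INTRODUCTION

Retailers who advertise "any five items for one price" have a simpler alternative, which is to change the price tags on their shelves. Some of the revenue credited to a bundle may come from correcting item prices that were poorly set. To measure what bundling itself contributes, one should compare it with optimal item pricing.

The paper *Optimal Pricing for Bundles: Using Submodularity in Offline and Online Settings* (henceforth OPB) fits a logit model with a quadratic valuation to shopping receipts. It adds a bundle while holding item prices fixed, and argues that products with diminishing returns can make better bundles than complements. In this work we ask a question that this comparison leaves open. *Once item prices are optimized, how much can bundles still add, and do substitutes or complements leave more to gain?*

For customers who choose without noise, the answer agrees with OPB: bundling substitutes can nearly double revenue, while bundling complements gains nothing. Under logit choice the order reverses.

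**Proposition 1.** *(Informal) Consider a logit shop with $n$ products and a quadratic valuation. The largest factor by which bundles can beat optimal item prices is about $\ln\ln n$ if the products are substitutes, and about $\ln n$ if they are complements.*

**Definition 1.** *A valuation is **quadratic** if*

$$V(S)=\sum_{i\in S}a_i+\sum_{\{i,j\}\subseteq S}J_{ij},$$

*where the second sum is over pairs of distinct products. It is **submodular** if all $J_{ij}\le0$ and **supermodular** if all $J_{ij}\ge0$. The **submodularity gap** of $S$ is $D(S)=\sum_{i\in S}a_i-V(S)$.*

The two settings behave differently for the following reasons.

- **Submodular setting.** Customers avoid baskets with a large submodularity gap, so the values of single products indicate the right prices. Only a scale factor remains to be chosen, and it ranges over about $\ln\ln n$ orders of magnitude.
- **Supermodular setting.** Complementarity can spread demand evenly over baskets of about $\ln n$ different size scales. The seller wants to charge the same amount for all of them, and additive prices cannot do so.

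The table gives the worst-case gain for $k=n\to\infty$.

| Quadratic valuation | No noise | Logit, at most 3 interactions per product | Logit |
|---|---|---|---|
| Additive | $1$ | $e$ | $e$ |
| Submodular | $2$ | $\Theta(1)$ | $(1+o(1))\ln\ln n$ |
| Supermodular | $1$ | $\Theta(\ln n)$ | $(1+o(1))\ln n$ |

### 1.1 RELATED WORK

**Bundle Pricing** Lewbel (1985), Venkatesh & Kamakura (2003) and Armstrong (2013) study bundles of two substitutes or complements. Balcan et al. (2008) give logarithmic guarantees for item pricing under general valuations. The closest result to ours is that of Chawla, Teng & Tzamos (2019), building on Briest et al. (2015). They show that when buyers can combine offers, item pricing is within $O(\log n)$ of every menu, and that this is tight for suitable mixtures of buyer types. We use their price-scaling argument, and our general bound, Lemma 1(c), is that argument with the constant optimized. Gallego & Berbeglia (2021) obtain bounds that are logarithmic in the spread of optimal prices. Chawla, Deep, Koutris & Teng (2019) give a logarithmic gap for single-minded buyers with equal values. Our supermodular examples produce a similar spread of basket sizes from a single quadratic valuation. We know of no earlier sublogarithmic guarantee for the submodular class, and no earlier unbounded lower bound for either class.

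**Logit Basket Models** Logit choice with a quadratic valuation is the multivariate logit model (Russell & Petersen, 2000), which is equivalent to the Ising model. Vasilyev et al. (2025) study assortment optimization in this model and survey its literature. OPB uses a version of it to select bundles at given item prices.

**Coverage and Ising Models** Our submodular lower bound combines two known objects: the consistency graph of Feige et al. (1996), and set systems with small unique coverage (Demaine et al., 2008). Our supermodular lower bound uses an Ising chain with inverse-square couplings, in which the energy of an interval is known to be logarithmic in its length (Thouless, 1969).

### 1.2 CONTRIBUTIONS

- For submodular quadratic valuations, we improve the general $O(\log n)$ guarantee for item pricing to $(1+o(1))\ln\ln n$ and prove a matching lower bound. We also determine the dependence on the bundle size $k$ (Theorems 1 and 2).
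- For supermodular quadratic valuations, we show that the worst-case gain is $(1+o(1))\ln k$, and that it is $\Omega(\ln k)$ already on a binary tree (Theorems 3 and 4).

## 2 SUBMODULAR SETTING

We first describe the model, which both settings share, and then bound the gain for substitutes.

**Choice Model** Let $V:2^{[n]}\to\mathbb R$ satisfy $V(\emptyset)=0$. A *tariff* is a function $\pi:2^{[n]}\to[0,\infty)$ with $\pi(\emptyset)=0$. The customer buys $S$ with probability

$$\mathbb P_\pi(S)=e^{V(S)-\pi(S)-\Phi(\pi)},\qquad \Phi(\pi)=\ln\sum_{T\subseteq[n]}e^{V(T)-\pi(T)}.\tag{1}$$

The revenue is $rev(\pi)=\mathbb E_\pi[\pi(S)]$, and $\Phi_0=\Phi(0)$ is the customer's surplus when everything is free. A vector $p\ge0$ of item prices defines the tariff $p(S)=\sum_{i\in S}p_i$.

OPB proves its Lemma 1 in model (1). For estimation it fixes the distribution of basket sizes instead. That variant has no optimal item prices, because raising all of them equally leaves demand unchanged.

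**Menus** A *$k$-menu* consists of item prices $p\ge0$ and any collection of priced bundles of size at most $k$. No bundle may cost less than a product it contains, since a customer could otherwise buy the bundle and discard the rest. A basket is charged the price of its cheapest partition into offered bundles and single products. Define

$$R(V)=\sup_{p\ge0}rev(p),\qquad R_k(V)=\sup_{k\text{-menus }\pi}rev(\pi),\qquad G_k(V)=\frac{R_k(V)}{R(V)}.$$

We call $G_k(V)$ the **gain from bundling**. Let $\Gamma^{\rm sub}(n,k)$ and $\Gamma^{\rm sup}(n,k)$ be its suprema over submodular and supermodular quadratic valuations on $n$ products.

Throughout, $H_m$ is the $m$th harmonic number, $\psi(x)=x+\ln(2x)$, and $\varphi(x)=xe^{-x}\le1/e$. Since $\Phi\ge0$,

$$rev(\pi)\le\sum_S e^{V(S)}\varphi(\pi(S)).\tag{2}$$

**Lemma 1.** *The following hold for every valuation $V$.*

*(a) Every tariff satisfies $rev(\pi)\le\Phi_0$. For $0<s\le t$,*
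$$\Phi(s\pi)-\Phi(t\pi)=\int_s^t rev(u\pi)\,\frac{du}{u}.$$

*(b) Let $0<y\le\sum_{1\le|S|\le k}e^{V(S)}$. Then $R_k\ge y/(e+y)$. If $y\ge e$, then also $R_k\ge\ln y-\ln\ln y-1$.*

*(c) $G_k(V)\le\psi(1+\ln k)$.*

Part (b) uses the menu "any $k$ or fewer products for one fee". All of our lower bounds are attained by this menu. Additive valuations provide a baseline.

**Claim 1.** *If $V$ is additive, then $G_k(V)\le e$. The worst case tends to $e$ as $k\to\infty$.*

Both statements are proved in Appendix A.

**Motivating Example** Take two products with $a_1=a_2=\ln z$, and let $z\to0$, so that (2) is asymptotically an equality. If $J_{12}\le0$, the pair is almost never bought, and item prices $p_1=p_2=1$ are asymptotically optimal among all tariffs. If instead $J_{12}=\ln(1/z)$, the three nonempty baskets have equal value. Charging $1$ for each of them earns about $3z/e$. Item prices earn a constant factor less, because $p_1$, $p_2$ and $p_1+p_2$ cannot all be close to $1$.

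This effect depends on randomness in choice. Replacing $V$ by $\beta V$ and letting $\beta\to\infty$ removes that randomness.

**Proposition 2.** *Let $V$ be quadratic with $\max_SV(S)>0$. If $V$ is supermodular, then $G_n(\beta V)\to1$ as $\beta\to\infty$. If $V$ is submodular, then*

$$G_n(\beta V)\to\frac{\max_SV(S)}{\max_S\,(V(S)-D(S))}\le2,$$

*and this limit can be $2n/(n+1)$ or more.*

Thus, without noise, the gain is governed by the submodularity gap. The proof is in Appendix F.

### 2.1 REVENUE ANALYSIS

**Theorem 1.** *Let $16\le k\le n$ and $L=\min\{\ln k,\ln\ln n\}$. For an absolute constant $C$,*

$$L-4\ln L-C\ \le\ \Gamma^{\rm sub}(n,k)\ \le\ L+\ln L+C.$$

The upper bound follows from Lemma 1(c) and the next theorem with $\Delta=n-1$. That theorem compares item prices with the whole surplus $\Phi_0$, and therefore with every tariff.

**Theorem 2.** *Let $V$ be submodular and quadratic, and suppose each product has at most $\Delta$ nonzero interactions. Put $c_i=\max\{1,a_i\}$. Then*

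$$\sup_{t>0}\,rev(tc)\ \ge\ \frac{\Phi_0}{\psi\big(5+\ln(1+\ln(\Delta+1))\big)}.$$

The prices $tc$ depend on the interactions only through the scalar $t$. The main step in the proof is that small values of $t$ cost the customer little surplus. Write $\mathbb E_0$ for expectation at zero prices.

**Lemma 2.** *If $V$ is submodular and quadratic, then $\mathbb E_0[D(S)]\le\Phi_0$ and $\mathbb E_0[c(S)]\le2\Phi_0$.*

At $t=1+\ln(\Delta+1)$, on the other hand, the remaining surplus is at most a constant times the revenue. Lemma 1(a) accounts for the range in between. Appendix B gives the proofs.

For the lower bound, we use the number of ways to fill a basket to imitate a coverage function. Given sets $U_1,\dots,U_K$ and $I\subseteq[K]$, let $u(I)$ count the elements that lie in exactly one $U_j$ with $j\in I$.

**Lemma 3.** *Let $K\ge2$ and let $U_1,\dots,U_K$ have union $[m]$. There is a submodular quadratic valuation on at most $K2^m$ products that has $2^m$ baskets of size $K$ and value $0$, and satisfies*

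$$R(V)\le(\ln2)\max_Iu(I)+K.$$

A flat fee earns about $m\ln2$ in this shop, and the sets can be chosen so that every $u(I)$ is at most about $m/\ln K$. The second logarithm in Theorem 1 arises because the shop has exponentially many products. Details are in Appendix C.

**Remark 1.** *The quadratic assumption can be relaxed. Among submodular valuations given by multilinear polynomials of degree at most $d$, where $2\le d\le n$, the largest value of $G_n$ is $\Theta(\ln d+\ln\ln n)$. See Appendix G.*

## 3 SUPERMODULAR SETTING

With complements, the values of single products can say very little about the baskets that customers buy. Pairwise interactions already attain the general bound of Lemma 1(c) to leading order.

**Theorem 3.** *Let $16\le k\le n$. For an absolute constant $C$,*

$$\ln k-4\ln\ln k-C\ \le\ \Gamma^{\rm sup}(n,k)\ \le\ \ln k+\ln\ln k+C.$$

**Chain Model** Arrange $m$ products in a row, like the episodes of a series. For $0<\delta\le1/4$, put $z=\delta/(mH_m)$ and define

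$$a_i=\ln z,\qquad J_{i,i+1}=\ln\frac1{2z},\qquad J_{i,i+s}=\ln\frac{s^2}{s^2-1}\quad(s\ge2).\tag{3}$$

All interactions are positive. We call $e^{V(S)}$ the *weight* of $S$.

**Lemma 4.** *Under (3), every interval of $\ell$ consecutive products has weight $z/\ell$. The nonempty baskets that are not intervals have total weight at most $4\delta^2$.*

### 3.1 REVENUE ANALYSIS

The intervals have total weight about $zm\ln m$. The next inequality, applied to the prefix sums of the item prices, shows that they yield item revenue at most $z(m+1)$.

**Lemma 5.** *For all real numbers $P_0\le P_1\le\dots\le P_m$,*

$$\sum_{0\le i<j\le m}\frac{\varphi(P_j-P_i)}{j-i}\le m+1.$$

A shop with polylogarithmically many independent chains has enough surplus for a flat fee to collect nearly all of it. This gives Theorem 3, as we show in Appendix D.

Theorem 2 implies that sparse substitution allows only a bounded gain. Sparse complementarity does not have this property.

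**Theorem 4.** *For every $k\ge1$, there is a supermodular quadratic valuation on at most $k$ products, each interacting with at most three others, such that $G_k(V)\ge\frac16\lfloor\log_2(k+1)\rfloor$.*

The proof is in Appendix E.

**Remark 2.** *The valuations in our lower bounds are not monotone, and this is necessary. If $V$ is non-decreasing and belongs to either class, then $G_k(V)\le11$ (Appendix G). Monotonicity is a strong assumption under (1): it implies that, at zero prices, the average customer takes at least half of all products.*

## 4 CONCLUSION

We have determined, to leading order, the largest gain from bundling over optimal item prices in the quadratic logit model. It is $\ln\ln n$ for substitutes and $\ln n$ for complements, the opposite of their order without noise. These are worst-case statements about whole menus. They do not contradict OPB's observations about one bundle at fixed item prices, but they show that the comparison between substitutes and complements depends on the baseline and on the randomness in choice. Two questions remain.

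**Mixed Interactions:** Fitted valuations have interactions of both signs. By Lemma 1(c) and Theorem 3, their worst-case gain is $(1+o(1))\ln k$. It would be useful to know how much complementarity can be present before the doubly logarithmic guarantee fails.

**Small Bundles:** Our bounds are sharp only as $k\to\infty$. The exact worst-case gain from discounting pairs is open in both classes.

## A PROOFS OF LEMMA 1 AND CLAIM 1

We use two facts repeatedly. First, for $G>0$ and $x\ge1$,

$$G-\ln G\le x\quad\Longrightarrow\quad G\le\psi(x).\tag{4}$$

Indeed, $\ln G\le G/2$ gives $G\le2x$, and then $G\le x+\ln(2x)$.

Second, if the products split into groups with no interactions between groups, then both $R$ and $\Phi_0$ add over the groups. In particular, adding a non-interacting product of value $a$ raises $R$ by at most $e^a$. It does not lower $R_k$, since the product can be given away. Letting $a\to-\infty$ shows that both functions $\Gamma$ are non-decreasing in $n$. They are non-decreasing in $k$ by definition.

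**Proof of Lemma 1.** (a) The function $t\mapsto\Phi(t\pi)$ is convex and nonnegative, with derivative $-\mathbb E_{t\pi}[\pi(S)]=-rev(t\pi)/t$. This gives the integral formula. The tangent at $t=1$ gives

$$\Phi(\epsilon\pi)-\Phi(\pi)\ge(1-\epsilon)\,rev(\pi)\qquad(0\le\epsilon\le1).\tag{5}$$

Taking $\epsilon=0$ yields $rev(\pi)\le\Phi_0$.

(b) Offer every nonempty set of at most $k$ products at price $f$. Every nonempty basket costs at least $f$, and the empty basket has probability at most $1/(1+ye^{-f})$. Hence

$$R_k\ge f\,\frac{ye^{-f}}{1+ye^{-f}}.$$

The choice $f=1$ gives the first bound. For $y\ge e$, the choice $f=\ln y-\ln\ln y$ gives $R_k\ge f-f/(1+\ln y)\ge f-1$.

(c) Let $\pi$ be a $k$-menu with item prices $p$, so that $p(S)/k\le\pi(S)\le p(S)$. We may assume $G=rev(\pi)/R>1$, and we put $\epsilon=1/G$. By (5), the monotonicity of $\Phi$ and part (a),

$$(G-1)R\le\Phi(\epsilon\pi)-\Phi(\pi)\le\Phi(\epsilon p/k)-\Phi(p)\le R\ln(kG).$$

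Now apply (4). $\square$

**Proof of Claim 1.** Consider one product of value $a$, and define $r>0$ by $e^a=re^{r+1}$. The price $r+1$ earns $r$. Comparing power series, with $j\le e^{j-1}$ for integers $j\ge1$, gives $1+ere^r\le e^{er}$. Thus $\ln(1+e^a)\le er$, and summing over products gives $\Phi_0\le eR$.

For the lower bound, take $k$ products with $e^{a_i}=k^{-1/2}$. Applying (2) to each product gives $R\le\sqrt k/e$. Since $\Phi_0=(1-o(1))\sqrt k$, Lemma 1(b) gives $R_k\ge(1-o(1))\sqrt k$. $\square$

## B UPPER BOUND FOR SUBSTITUTES

Write $\sigma(h)=e^h/(1+e^h)$ and $h_i=h_i(S)=V(S\cup\{i\})-V(S\setminus\{i\})$. Let $X_i=\mathbf 1\{i\in S\}$, and let $\operatorname{Ent}$ denote Shannon entropy in nats.

**Proof of Lemma 2.** Draw $S$ at zero prices. By (1), $\Phi_0=\mathbb E_0V(S)+\operatorname{Ent}(S)$. Given the other indicators $X_{-i}$, product $i$ is bought with probability $\sigma(h_i)$. We use the identity

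$$\ln(1+e^h)=h\sigma(h)+\operatorname{Ent}\big(\mathrm{Bernoulli}(\sigma(h))\big).\tag{6}$$

The chain rule gives $\sum_i\operatorname{Ent}(X_i\mid X_{-i})\le\operatorname{Ent}(S)$. Therefore

$$\Lambda:=\sum_i\mathbb E_0\ln(1+e^{h_i})\le\mathbb E_0\sum_{i\in S}h_i+\operatorname{Ent}(S).\tag{7}$$

For a quadratic valuation,

$$\sum_{i\in S}(a_i-h_i)=2D(S),\qquad\sum_{i\in S}h_i=V(S)-D(S).\tag{8}$$

So (7) says that $\Lambda+\mathbb E_0D(S)\le\Phi_0$. This proves the first claim, since $\Lambda\ge0$.

Both $\sigma(h)$ and $h\sigma(h)$ are at most $\ln(1+e^h)$, the first because $y/(1+y)\le\ln(1+y)$ and the second by (6). Submodularity gives $a_i\ge h_i$, so $c_i\le\max\{1,h_i\}+(a_i-h_i)$. Hence

$$\mathbb E_0c(S)\le\Lambda+\mathbb E_0\sum_{i\in S}(a_i-h_i).\tag{9}$$

By (8), the right side equals $\Lambda+2\mathbb E_0D(S)\le2\Phi_0$. $\square$

**Proof of Theorem 2.** Let $\rho=\sup_trev(tc)$, $G=\Phi_0/\rho\ge1$, $t_0=1/(2G)$ and $\tau=1+\ln(\Delta+1)$.

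*Low prices.* By convexity and Lemma 2,

$$\Phi_0-\Phi(t_0c)\le t_0\,\mathbb E_0c(S)\le\rho.$$

*Intermediate prices.* By Lemma 1(a),

$$\Phi(t_0c)-\Phi(\tau c)\le\rho\ln(2G\tau).$$

*High prices.* Put $\lambda_i=e^{a_i-\tau c_i}$, so that $\lambda_i\le e^{-(\tau-1)c_i}\le1/(\Delta+1)$. By submodularity, adding $i$ to a basket multiplies $e^{V(S)-\tau c(S)}$ by at most $\lambda_i$. This gives $\Phi(\tau c)\le\sum_i\ln(1+\lambda_i)\le\sum_i\lambda_i$.

Let $N_i$ consist of $i$ and the products that interact with it. The same observation gives

$$\mathbb P_{\tau c}(S\cap N_i=\emptyset)\ge\prod_{j\in N_i}(1+\lambda_j)^{-1}\ge1/e.$$

Adding $i$ to a basket disjoint from $N_i$ multiplies its probability by exactly $\lambda_i$, so $\mathbb P_{\tau c}(i\in S)\ge\lambda_i/e$. Every price $\tau c_i$ is at least $1$. Thus $\rho\ge\sum_i\lambda_i/e$, and $\Phi(\tau c)\le e\rho$.

Adding the three bounds and dividing by $\rho$ gives

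$$G-\ln G\le1+\ln2+e+\ln\tau\le5+\ln\tau.$$

The theorem follows from (4). $\square$

## C LOWER BOUND FOR SUBSTITUTES

**Proof of Lemma 3.** Create $K$ categories. Category $j$ contains one product for each assignment $x\in\{0,1\}^{U_j}$, so there are $\nu\le K2^m$ products. Two distinct products *conflict* if they belong to the same category or their assignments disagree on a common element. Set every $a_i=0$. Set the interaction to $-\nu$ for conflicting pairs and to $0$ for all other pairs.

Call a basket *consistent* if it contains no conflict. Consistent baskets have value $0$. Those of size $K$ correspond bijectively to $\{0,1\}^m$, because the sets $U_j$ cover $[m]$.

Fix $p\ge0$. As in (2), inconsistent baskets contribute at most $2^\nu e^{-\nu}\le1$ to the revenue. Hence $rev(p)\le\mathbb E[p(S)]+1$, where from now on $S$ is drawn from $\mathbb P_p$ conditioned on being consistent. Let $I(S)$ be the set of categories used by $S$.

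Fix a category $j$ and condition on the part of $S$ outside it. The other chosen products leave

$$d_j=\Big|U_j\setminus\bigcup_{i\in I(S)\setminus\{j\}}U_i\Big|$$

elements of $U_j$ unassigned. So exactly $2^{d_j}$ products of category $j$ are compatible with them. The customer takes one of these products or none. Such a product $x$ is taken with probability $q_x\le e^{-p_x}$. With $q=\sum_xq_x$, concavity bounds the expected payment in this category by

$$\sum_xq_xp_x\le\sum_xq_x\ln\frac1{q_x}\le q\ln\frac{2^{d_j}}q\le q\,d_j\ln2+\frac1e.$$

Here $q$ is the conditional probability that $j\in I(S)$, and $\sum_{j\in I(S)}d_j=u(I(S))$. Taking expectations and summing over $j$ gives

$$\mathbb E[p(S)]\le(\ln2)\,\mathbb E[u(I(S))]+K/e.$$

Finally, $K/e+1\le K$. $\square$

**Proof of the lower bound in Theorem 1.** Let $K$ be large, $H=H_K$ and $m=\lceil KH^4\rceil$. For each element of $[m]$, independently draw a nonempty set $T\subseteq[K]$ with probability

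$$\frac1H\int_0^1\theta^{|T|}(1-\theta)^{K-|T|}\,\frac{d\theta}\theta,$$

and place the element in the sets $U_j$ with $j\in T$. These probabilities sum to $1$, because $\int_0^1(1-(1-\theta)^K)\,d\theta/\theta=H$. For every nonempty $I\subseteq[K]$,

$$\mathbb P(|T\cap I|=1)=\frac1H\int_0^1|I|(1-\theta)^{|I|-1}d\theta=\frac1H.$$

By Hoeffding's inequality, $u(I)$ exceeds $m/H+m/H^2$ with probability at most $e^{-2m/H^4}\le e^{-2K}$. A union bound over the $2^K$ sets $I$ shows that some outcome satisfies $u(I)\le m/H+m/H^2$ for all $I$.

Apply Lemma 3 to this outcome, using $K\le m/H^4$, and apply Lemma 1(b) with $y=2^m$. For large $K$,

$$R\le\frac{m\ln2}H\Big(1+\frac2H\Big),\qquad R_K\ge m\ln2-\ln m-1\ge(m\ln2)\Big(1-\frac1H\Big).$$

Thus $G_K\ge H-3$.

Since every gain is at least $1$, we may assume that $L$ is large. Choose

$$K=\min\Big\{k,\Big\lfloor\frac{\ln n}{2(\ln\ln n)^4}\Big\rfloor\Big\}.$$

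Then $H\le\ln\ln n$ and $m\le\frac12\ln n+1$, so $K2^m\le n$. The function $x-4\ln x$ is increasing for $x\ge4$, so $H\ge\ln K\ge L-4\ln L-1$. The monotonicity of $\Gamma^{\rm sub}$ completes the proof. $\square$

## D LOWER BOUND FOR COMPLEMENTS

In this appendix, $H=H_m$.

**Proof of Lemma 4.** A singleton has weight $z$. Extending an interval of length $\ell$ by one product multiplies its weight by

$$z\cdot\frac1{2z}\prod_{s=2}^{\ell}\frac{s^2}{s^2-1}=\frac\ell{\ell+1}.$$

This proves the first claim.

Now let $S$ consist of $r\ge2$ maximal intervals, of lengths $\ell_1,\dots,\ell_r$ from left to right, separated by gaps of $g_1,\dots,g_{r-1}\ge1$ products. Consider the product $t$ places from the right end of interval $b<r$, where $0\le t<\ell_b$. Its distances to the products in later intervals are distinct and at least $t+g_b+1$. Its interactions with them therefore multiply the weight by at most

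$$\prod_{s\ge t+g_b+1}\frac{s^2}{s^2-1}=\frac{t+g_b+1}{t+g_b}.$$

The product of these factors over $t$ is $(\ell_b+g_b)/g_b$. Hence

$$e^{V(S)}\le\frac{z^r}{\ell_r}\prod_{b<r}\Big(\frac1{\ell_b}+\frac1{g_b}\Big).$$

The basket is determined by its first product, its lengths and its gaps, all of which lie in $[m]$. Summing over them bounds the total weight for a given $r$ by $z^r\,mH\,(2mH)^{r-1}=2^{r-1}\delta^r$. The sum over $r\ge2$ is $2\delta^2/(1-2\delta)\le4\delta^2$. $\square$

**Proof of Lemma 5.** Cut the real line at the points of a Poisson process of rate $1$. Almost surely, no cut equals any $P_i$. Number the resulting cells from left to right. Let cell $r$ have width $w_r$ and contain $P_i$ for $b_r$ indices $i$.

The probability of exactly one cut between $P_i$ and $P_j$ is $\varphi(P_j-P_i)$. This is the event that the two points lie in adjacent cells. The indices in adjacent cells form consecutive blocks, so the sum in the lemma equals

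$$\mathbb E\sum_r\sum_{x=1}^{b_r}\sum_{y=1}^{b_{r+1}}\frac1{x+y-1}.$$

For integers $b,b'\ge1$ and reals $w,w'>0$,

$$\sum_{x=1}^b\sum_{y=1}^{b'}\frac1{x+y-1}\le\int_0^b\!\!\int_0^{b'}\frac{dy\,dx}{x+y}=b\ln\frac{b+b'}b+b'\ln\frac{b+b'}{b'}\le b\ln\frac{w+w'}w+b'\ln\frac{w+w'}{w'}.$$

The first step is Jensen's inequality on each unit square. The last is the nonnegativity of relative entropy. The resulting bound also holds when $b=0$ or $b'=0$.

Apply this bound to each pair of adjacent cells with their widths, and collect the terms belonging to each point $P_i$. The sum in the lemma is then at most

$$\sum_{i=0}^m\mathbb E\Big[\ln\frac{W_i+W_i^-}{W_i}+\ln\frac{W_i+W_i^+}{W_i}\Big],$$

where $W_i$ is the width of the cell containing $P_i$, and $W_i^\pm$ are the widths of its neighbors. The variable $W_i$ is a sum of two independent standard exponentials, and each $W_i^\pm$ is a standard exponential independent of it. Thus $W_i/(W_i+W_i^\pm)$ has density $2x$ on $[0,1]$. Each logarithm has mean $\int_0^12x\ln(1/x)\,dx=1/2$, so the total is $m+1$. $\square$

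**Proof of Theorem 3.** The upper bound is Lemma 1(c). For the lower bound, let $m$ be large and $\delta=H^{-2}$. Take $N=\lceil H^4\rceil$ copies of the chain (3), with no interactions between copies. Put $\mu=N\delta\ge H^2$.

For one chain with prices $p\ge0$, let $P_j=p_1+\dots+p_j$ and $P_0=0$. The interval $\{i+1,\dots,j\}$ costs $P_j-P_i$. By (2) and Lemmas 4 and 5, the chain earns at most

$$z(m+1)+\frac{4\delta^2}e\le\frac\delta H\Big(1+\frac3H\Big).$$

Hence $R\le(\mu/H)(1+3/H)$ for the whole shop.

The intervals of one chain have total weight $z\sum_{\ell=1}^m(m-\ell+1)/\ell\ge\delta(1-1/H)$. Using $\ln(1+x)\ge x-x^2/2$, we get $\Phi_0\ge\mu(1-2/H)$.

If $Nm\le k$, we may apply Lemma 1(b) with $\ln y=\mu(1-2/H)-1$. Since $\ln\mu+2\le2\sqrt\mu\le2\mu/H$, this gives

$$R_k\ge\mu(1-2/H)-\ln\mu-2\ge\mu(1-4/H).$$

Thus $G_k\ge H-7$.

We may assume that $k$ is large. Choose $m=\lfloor k/(2\ln^4k)\rfloor$. Then $H\le\ln k$, so $Nm\le k$, while $H\ge\ln k-4\ln\ln k-1$. $\square$

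## E PROOF OF THEOREM 4

Let the products be the nodes of a complete binary tree with $b=\lfloor\log_2(k+1)\rfloor$ levels. Write $|v|$ for the depth of $v$, with the root at depth $0$, and $T_v$ for the subtree rooted at $v$. Given $z\in(0,1)$, choose numbers $\gamma_v$ from the leaves upward so that $\sum_{w\in T_v}\gamma_w=\ln(z2^{-|v|})$ for every $v$. Define

$$V(S)=\sum_v\gamma_vX_v-M\sum_v\ \sum_{w\text{ child of }v}X_v(1-X_w),\qquad X_v=\mathbf 1\{v\in S\}.$$

For $M>0$, this valuation is quadratic and supermodular, and only adjacent nodes interact.

A basket that is closed under taking children is a disjoint union of subtrees $T_v$. Its weight is the product of their weights $z2^{-|v|}$. Choose $M$ so large that all other baskets have total weight at most $z^2$. The single subtrees have total weight $bz$. For fixed $b$, the remaining nonempty baskets have total weight $O(z^2)$. By Lemma 1(b) and (2),

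$$R_k\ge\frac{bz}{e+bz},\qquad R\le z\sup_{p\ge0}\sum_v2^{-|v|}\varphi(p(T_v))+O(z^2).$$

To bound the sum, place an independent Poisson number of marks, of mean $p_w$, on each node $w$. Call $v$ *good* if $T_v$ contains exactly one mark. This happens with probability $\varphi(p(T_v))$.

The good nodes with no good proper ancestor form an antichain, so their values $2^{-|v|}$ sum to at most $1$. Below each of them, the good nodes lie on the path to the unique mark. Therefore $\sum_{v\text{ good}}2^{-|v|}\le2$, and taking expectations gives $R\le2z+O(z^2)$.

Thus $\liminf_{z\to0}G_k\ge b/(2e)>b/6$. $\square$

## F PROOF OF PROPOSITION 2

Let $V^*=\max_SV(S)$. Parts (a) and (b) of Lemma 1 give $R_n(\beta V)/\beta\to V^*$. Under prices $\beta p$, with $p$ fixed, the customer's choice concentrates on the maximizers of $V(S)-p(S)$.

**Submodular case.** For any valuation, the expected payment for product $i$ given $X_{-i}$ is $p_i\sigma(h_i-p_i)$. This is at most $h_i\sigma(h_i-p_i)+1$, because $x\sigma(-x)\le1$. Hence

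$$R(V)\le\max_S\sum_{i\in S}h_i(S)+n.\tag{10}$$

Put $F=V-D$. By (8) and (10), $\limsup R(\beta V)/\beta\le\max F$.

Conversely, let $S$ maximize $F$. For $i\in S$,

$$0\le F(S)-F(S\setminus\{i\})=2h_i(S)-a_i\le h_i(S).$$

Set $p_i=(1-\epsilon)h_i(S)$ for $i\in S$, and $p_i=|a_i|+1$ otherwise. By submodularity, every maximizer of $V-p$ is a subset of $S$ that contains all $i\in S$ with $h_i(S)>0$. It therefore costs $(1-\epsilon)F(S)$. Letting $\epsilon\to0$ shows that $R(\beta V)/\beta\to\max F$.

A uniformly random subset of a maximizer of $V$ has expected $F$-value $V^*/2$, so the limiting gain is at most $2$. For $V(S)=n|S|-\binom{|S|}2$, we have $V^*=n(n+1)/2$ and $\max F\le(n+1)^2/4$, which gives a limiting gain of at least $2n/(n+1)$.

**Supermodular case.** The function $\bar V(S)=\max_{T\subseteq S}V(T)$ is non-decreasing. It is also supermodular, as one sees by taking the union and intersection of maximizers. Following Shapley (1971), put $p_i=\bar V([i])-\bar V([i-1])\ge0$. Telescoping and supermodularity give

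$$p([n])=V^*,\qquad p(S)\ge\bar V(S)\ge V(S)\quad\text{for all }S.\tag{11}$$

Any maximizer $S$ of $V-(1-\epsilon)p$ therefore satisfies

$$\epsilon p(S)\ge V(S)-(1-\epsilon)p(S)\ge\epsilon V^*.$$

At prices $(1-\epsilon)p$ it costs at least $(1-\epsilon)V^*$. Thus $R(\beta V)/\beta\to V^*$. $\square$

## G PROOFS OF THE REMARKS

**Proof of Remark 1.** Inequalities (7) and (9) hold for every submodular $V$. Since $\sum_{i\in S}h_i\le V(S)$, inequality (7) gives $\Lambda\le\Phi_0$.

Draw $S$ at zero prices. Let $M_s$ contain each product independently with probability $s$, independently of $S$. Define

$$Q(s)=\mathbb E\,V(S\cap M_s)+s\operatorname{Ent}(S).$$

This is a polynomial of degree at most $d$. It is concave on $[0,1]$ by submodularity, with $Q(0)=0$ and $Q(1)=\Phi_0$. The chain rule gives

$$\operatorname{Ent}(S\cap M_s)\ge\operatorname{Ent}(S\cap M_s\mid M_s)\ge s\operatorname{Ent}(S).$$

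Every random set $T$ satisfies $\mathbb EV(T)+\operatorname{Ent}(T)\le\Phi_0$, by the nonnegativity of relative entropy. Hence $0\le Q\le\Phi_0$ on $[0,1]$, and $Q'(1)\ge0$.

Markov's polynomial inequality states that a polynomial of degree at most $d$ mapping $[0,1]$ into $[0,B]$ has derivative at most $d^2B$ in absolute value there. Therefore

$$\mathbb E_0\sum_{i\in S}(a_i-h_i)=Q'(0)-Q'(1)\le d^2\Phi_0,$$

and (9) gives $\mathbb E_0c(S)\le(d^2+1)\Phi_0$. Repeating the proof of Theorem 2 with $t_0=1/((d^2+1)G)$, $\tau=1+\ln n$ and $N_i=[n]$ yields

$$G_n\le\psi\big(4+\ln(d^2+1)+\ln(1+\ln n)\big).$$

The lower bound $\Omega(\ln\ln n)$ is Theorem 1. For $\Omega(\ln d)$, take $V(S)=\beta H_{|S|}$ on $d$ products. By (10), $R\le\beta+d$, whereas Lemma 1 gives $R_d/\beta\to H_d$ as $\beta\to\infty$. $\square$

**Proof of Remark 2.** If $V$ is non-decreasing, then at unit prices each product sells with probability at least $\sigma(-1)>1/4$. Thus $n\ln2\le3R$.

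In the submodular case, $V(S)\le c(S)$ for all $S$, so $\Phi(c)\le n\ln2\le3R$. Repeat the proof of Theorem 2 with $\rho=R$ and $\tau=1$, using this bound for high prices. It gives $G_k\le\psi(5)<11$.

In the supermodular case, take $p$ from (11). Then $\Phi(p)\le n\ln2\le3R$ and $\Phi(p/2)\ge V^*/2$. Lemma 1(a) gives $V^*/2\le3R+R\ln2\le4R$. Hence $\Phi_0\le V^*+n\ln2\le11R$. $\square$
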